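# How many subsampled avalanches reveal the size of a critical branching system?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling bends the head of an avalanche size distribution. Levina and Priesemann proposed to infer the system size $M$ from these "hairs" and the number $N$ of sampled units, assuming that the full distribution is a pure power law. We ask how many avalanches this inference needs if the full system is a critical branching process with unknown offspring distribution. We assume independent avalanches, binomial subsampling, and that avalanches with no observed event are counted. The offspring distribution is constrained by a lower bound on the probability of no offspring and by a tail bound of the form $e^{-Q(k)}$, with $Q$ regular and superlogarithmic. We show that the best attainable resolution improves in steps. With $(M/N)^\kappa$ avalanches, it converges as $M/N\to\infty$ to the value of a truncated moment problem, which gains one constraint whenever $\kappa$ passes a half-integer. An integral test then decides the cost of high accuracy. If $\int^\infty Q(x)x^{-3/2}dx$ diverges, polynomially many avalanches suffice for any fixed relative accuracy. If it converges, every sufficiently fine accuracy costs $\exp\Theta(\sqrt{M/N})$ avalanches.

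## 1 Introduction

A recording from $N$ units of a large system rarely comes with the total number of units $M$. Yet extrapolation to the full system requires the sampling probability $p=N/M$. The same difficulty arises for outbreaks, where $p$ is the fraction of reported cases.

Stumpf and colleagues showed that a subsampled power law deviates from a power law at small sizes [1]. Levina and Priesemann named these deviations "hairs" and turned them into a measuring device [2]. They computed the probability of observing exactly one event under a pure power law, solved for $p$, and recovered the size of a simulated critical branching network to within 6%. However, the avalanche distribution of a branching process is not a pure power law. Its head depends on the offspring distribution, and this dependence competes with the effect of subsampling.

Related work removes one of the two unknowns. Inference from the sizes of transmission chains typically assumes a parametric offspring distribution [3, 4]. The theory of population recovery allows an arbitrary distribution but takes $p$ as known. There, for $p<1/2$, estimating the probability of an empty cluster to within $\delta$ takes $\delta^{-2(1-p)/p}$ samples up to logarithmic factors in $1/\delta$ [5], which is exponential in $M/N$. We are not aware of bounds for the case in which both $p$ and the offspring distribution are unknown.

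In this paper, we treat that case in the limit of strong subsampling. We first show that the estimator of [2] measures $p$ divided by the offspring variance. We then derive the best resolution attainable from polynomially many avalanches. Finally, we determine for which offspring tails polynomially many avalanches give arbitrary accuracy, and what the cost is otherwise.

## 2 Results

### 2.1 Mathematical subsampling of a branching process

An avalanche starts from one event. Every event independently triggers $k$ further events with probability $f_k$, and we write $f(w)=\sum_k f_kw^k$. We assume criticality, $f(1)=f'(1)=1$, and denote the variance by $\sigma^2=f''(1)$. This is the branching model of [2] without its finite-size cutoff, so $M$ enters only through $p$.

Each event is observed independently with probability $p$. The number of observed events of an avalanche has distribution $P_{\rm sub}(s)$, $s\ge0$, with generating function $G(z)$. The data are $n$ independent draws from $P_{\rm sub}$. As in the size estimate of [2], they include the avalanches with $s=0$. We write $q=1-P_{\rm sub}(0)$.

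The first event is observed with probability $p$ and starts independent copies of the avalanche, so $G=(1-p+pz)f(G)$. Equivalently,

$$\psi(G(z))=p(1-z),\qquad \psi(w):=1-\frac{w}{f(w)}.\tag{1}$$

For small $p$, the values of $G$ lie close to $w=1$. There $\psi$ has the asymptotic expansion

$$\psi(1-u)\sim\sum_{k\ge2}c_k(f)\,u^k,\qquad c_2=\frac{\sigma^2}{2},\quad c_3=\frac{\sigma^2}2-\frac{f'''(1)}6.\tag{2}$$

Each $c_k$ is a polynomial in the first $k$ moments of $f$.

To describe what is known about the tail of $f$, we fix a *weight* $Q:[0,\infty)\to[0,\infty)$. It is continuous, strictly increasing and concave, with $Q(0)=0$. We further require that $Q(e^t)$ is convex in $t$ and that $Q(x)/\log x\to\infty$. The main examples are $Q(x)=x^\beta$ with $0<\beta\le1$. The admissible offspring distributions form the class

$$\mathcal F=\Big\{f\text{ critical}:\ f_0\ge 1/A,\ \ \sum_k f_ke^{Q(k)}\le A\Big\}.$$

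We always take $A$ so large that the Poisson distribution with mean one satisfies both inequalities strictly.

Suppose that the system is at most $L$ times larger than the sample. The *resolution* $R(n,L)$ is the infimum of all $D\ge1$ for which some estimator $\hat p$ achieves

$$\Pr(\hat p\le p\le D\hat p)\ge 3/4\qquad\text{for all } f\in\mathcal F,\ p\in[1/L,1].$$

Thus $R$ is the factor to within which $n$ avalanches determine $M$. We write $n^*(D,L)$ for the smallest $n$ with $R(n,L)\le D$.

### 2.2 What the first hair measures

For the exponent $3/2$, the estimator of [2] is a solution $\hat p$ of

$$P_{\rm sub}(1)=\frac{\hat p\,\mathrm{Li}_{1/2}(1-\hat p)}{(1-\hat p)\,\zeta(3/2)}.$$

The right side is continuous and positive on $(0,1]$, and it is asymptotic to $\sqrt{\pi\hat p}/\zeta(3/2)$ as $\hat p\to0$. By Lemma 1(ii) below, the left side is $\sqrt{p/2}/\sigma+O(p)$. Hence, even with infinitely many avalanches,

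$$\frac{\hat p}{p}\longrightarrow\frac{\zeta(3/2)^2}{2\pi\sigma^2}\approx\frac{1.086}{\sigma^2}\qquad(p\to0).$$

For the fully connected model, $\sigma^2=1$, and the estimator is accurate because $\zeta(3/2)^2$ happens to be close to $2\pi$. For the sparse model of [2], $\sigma^2=3/4$, and the limit is about $1.45$. Separating $p$ from $\sigma^2$ requires finer information.

### 2.3 The resolution improves in steps

By Eq. (1), the data depend on $p$ and $f$ only through $\psi/p$. This suggests comparing distributions whose expansions (2) are proportional. Define

$$\rho_m=\sup\{\rho:\ \text{there are } f,\tilde f\in\mathcal F\text{ with } c_k(\tilde f)=\rho\,c_k(f)\text{ for }2\le k\le m\}.$$

Then $\rho_1=\infty$ and $\infty>\rho_2\ge\rho_3\ge\dots\ge1$.

**Theorem 1.** *Let $m\ge1$ be an integer, and let $\kappa>0$ satisfy $m-\frac32<\kappa<m-\frac12$. Then*

$$\lim_{L\to\infty}R(\lceil L^\kappa\rceil,L)=\rho_m .$$

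Each additional factor $M/N$ in the number of avalanches thus buys one more moment constraint. Between two half-integer values of $\kappa$, additional data do not improve the limiting resolution. The limit is attained by a procedure that weights size $s$ by $2^{-s}$ (Sec. 4.1), so the head of the distribution suffices.

As an example, the Poisson distribution has $(c_2,c_3)=(\frac12,\frac13)$. The distribution with $f_0=\frac23$ and $f_3=\frac13$ has $(c_2,c_3)=(1,\frac23)$. By Eq. (9) below, a Poisson system cannot be told apart from a system of this second type *with half as many units* as long as $n=o((M/N)^{5/2})$.

### 2.4 Polynomial versus exponential cost

Whether the steps descend to perfect resolution is decided by

$$I(Q)=\int_1^\infty \frac{Q(x)}{x^{3/2}}\,dx .$$

**Theorem 2.**

*(a) For every class $\mathcal F$ and every $D>1$ there is a $C$ such that $n^*(D,L)\le e^{C\sqrt L}$ for all $L\geq1$.*

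*(b) If $I(Q)=\infty$, then $\rho_m>1$ for all $m$, and $\rho_m\to1$. Consequently, for every $D>1$, $n^*(D,L)$ grows at most like a power of $L$. If $\rho_m<D<\rho_{m-1}$, then $n^*(D,L)=L^{m-3/2+o(1)}$.*

*(c) If $I(Q)<\infty$, there are $\rho>1$ and $c>0$ such that $n^*(D,L)\ge e^{c\sqrt L}$ for all $1<D<\rho$ and all large $L$. The factor $\rho$ can be made arbitrarily large by increasing $A$.*

For $Q(x)=x^\beta$, the cost of a fixed, sufficiently fine resolution is polynomial in $M/N$ for $\beta\ge\frac12$. It is $\exp\Theta(\sqrt{M/N})$ for every $\beta<\frac12$. The transition is abrupt: the power $\frac12$ in the exponent does not depend on $\beta$.

The lower bound in (c) comes from two *fixed* offspring distributions, both with all moments finite. When they are subsampled with probabilities $p$ and $\rho p$, their avalanche distributions differ by only $e^{-c/\sqrt p}$. If we do not ask for $\rho$ to be large, both can be chosen arbitrarily close to the Poisson distribution.

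### 2.5 Avalanches that are not seen

In general, the count of empty avalanches cannot be dropped. For $f(w)=1/(2-w)$ we have $\psi=(1-w)^2$, and hence $G(z)=1-\sqrt{p(1-z)}$. Conditioned on $s\ge1$, this is the same Sibuya distribution for every $p$, a known example [6, 7]. For this system, the visible avalanche sizes contain no information about $M$.

## 3 Discussion

The hairs do determine the size of a critical branching system without a power-law assumption (Lemma 2). However, the limiting resolution is set by a moment problem, and the cost depends sharply on what is known about rare events with very many offspring.

Our proofs use three ideas from earlier work. Bounding the inverse of subsampling by analytic continuation is taken from population recovery [5, 8]. Lower bounds by moment matching are standard in statistics [9]. The integral $I(Q)$ is the classical threshold for quasi-analyticity at a boundary point of the disc [10], and our flat function is built from Ingham's product [11]. The new results are the exact steps in Theorem 1 and the matching bounds on the number of avalanches in Theorem 2.

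The results are asymptotic worst-case statements. They do not cover half-integer $\kappa$, finite-size cutoffs, or avalanches that are cut by temporal binning. They also use avalanche sizes only. Time-resolved data allow other inferences under strong subsampling [12], and may reduce the cost of estimating $M$.

## 4 Methods

### 4.1 Interval estimate

Let $d(P,\tilde P)=\sum_{s\ge0}2^{-s}|P(s)-\tilde P(s)|$, and let $P_{\rm emp}$ be the empirical distribution. We accept all models $(p,f)\in[1/L,1]\times\mathcal F$ with

$$d(P_{\rm emp},P_{\rm sub})\le8\sqrt{q/n}.$$

We take $\hat p$ to be the infimum of the accepted $p$, or $\hat p=1$ if no model is accepted.

Each $P_{\rm emp}(s)$ has variance at most $q/n$, so the expected distance to the true distribution is at most $2\sqrt{q/n}$. By Markov's inequality, the true model is accepted with probability at least $3/4$. Marking a second model by a tilde, we obtain

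$$R(n,L)\le\sup\Big\{\frac{\tilde p}{p}:\ d(P_{\rm sub},\tilde P_{\rm sub})\le\frac{8(\sqrt q+\sqrt{\tilde q})}{\sqrt n}\Big\},\tag{3}$$

where both models range over $[1/L,1]\times\mathcal F$.

### 4.2 Two-point bound

Let $\chi^2=\sum_s(\tilde P_{\rm sub}(s)-P_{\rm sub}(s))^2/P_{\rm sub}(s)$. If $n\chi^2\le\frac12$, the laws of the two data sets have total variation distance at most $\frac12\sqrt{(1+\chi^2)^n-1}<\frac12$. An interval whose endpoints have ratio less than $\tilde p/p$ cannot contain both $p$ and $\tilde p$. It therefore cannot have coverage $3/4$ under both models. Thus, for two models in $[1/L,1]\times\mathcal F$,

$$n\chi^2\le\tfrac12\quad\Longrightarrow\quad R(n,L)\ge\tilde p/p.\tag{4}$$

### 4.3 Classical results

We write $\mathbb D$ for the open unit disc, and use the following facts.

* **Total size** [13]. Let $a$ be the greatest common divisor of the support of $f$. The full avalanche size distribution satisfies $P(l)\sim a(2\pi\sigma^2)^{-1/2}l^{-3/2}$ along $l\equiv1\pmod a$.
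* **Koebe** [14]. If $g$ is analytic and injective on $\mathbb D$, its image contains the open disc of radius $|g'(0)|/4$ about $g(0)$.
* **Three circles** [14]. If $g$ is analytic with $|g|\le1$ on $\mathbb D$, and $|g|\le\varepsilon$ on $|v|\le r$, then $|g(v)|\le\varepsilon^{\log|v|/\log r}$ for $r\le|v|<1$.
* **Denjoy–Carleman** [14, Thm. 19.11]. Let $(M_j)$ be log-convex with $\int_1^\infty r^{-2}\log\sup_j(r^j/M_j)\,dr=\infty$. If $|F^{(j)}|\le CM_j$ on $\mathbb R$ for all $j$, and all $F^{(j)}(0)$ vanish, then $F\equiv0$.
* **Jacobi's identity.** For real $x$ and $\operatorname{Re}\lambda>0$,
$$\sum_{l\in\mathbb Z}e^{ilx-\lambda l^2}=\sqrt{\pi/\lambda}\,\sum_{j\in\mathbb Z}e^{-(x+2\pi j)^2/(4\lambda)}.$$

## 5 Supplementary Information

Throughout, $u=1-w$. The positive constants $c,C$ may change from line to line. They depend on $Q$, $A$ and $m$, and on $f,\tilde f$ only where these are declared fixed.

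### 5.1 Elementary estimates

Since $Q(x)/\log x\to\infty$, every moment is bounded on $\mathcal F$. Hence every sequence in $\mathcal F$ has a subsequence that converges in $\mathcal F$ together with all its moments. Concavity and $Q(0)=0$ imply that $Q$ is subadditive.

On $\overline{\mathbb D}$ we have $|f|\le1$ and $|f'|\le1$. So $|f|\ge\frac12$ on the part of $\overline{\mathbb D}$ where $|u|\le\frac12$. There, each derivative of $\psi$ is bounded uniformly over $\mathcal F$, and

$$\psi(w)=\tfrac12\sigma^2u^2+O(|u|^3),\qquad\psi'(w)=-\sigma^2u+O(|u|^2).\tag{5}$$

If $f(G(z))=0$, then $G(z)=0$, which contradicts $f_0>0$. Hence Eq. (1) holds for all $z\in\overline{\mathbb D}$, and $G$ is injective.

**Lemma 1.** *Let $f\in\mathcal F$ and $0<p\le1$.*

*(i) We have $c\le\sigma^2\le C$, $c\sqrt p\le q\le C\sqrt p$, $G'(0)\ge c\sqrt p$, and $|1-G|\le2q$ on $\overline{\mathbb D}$.*

*(ii) As $p\to0$, uniformly on $\overline{\mathbb D}$,*
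$$1-G(z)=\sigma^{-1}\sqrt{2p(1-z)}\,\big(1+O(\sqrt p)\big).$$
*In particular, $P_{\rm sub}(1)=\sqrt{p/2}/\sigma+O(p)$.*

*(iii) For fixed $f$ and small $p$, $P_{\rm sub}(s)\ge c\sqrt p\,(1+s)^{-3/2}$ for all $s\ge0$.*

*Proof.* (i) By criticality,

$$\frac{f(w)-w}{u^2}=\sum_{k\ge2}f_k\sum_{i=0}^{k-2}(k-1-i)w^i .$$

On $[0,1]$ this expression is nondecreasing, from $f_0$ to $\sigma^2/2$. In particular $\sigma^2\ge2/A$. At $w_0=G(0)=1-q$ we have $f(w_0)-w_0=pf(w_0)\in[pf_0,p]$. This gives both bounds on $q$.

Differentiating $G=(1-p+pz)f(G)$ yields

$$G'(0)=\frac{pf(w_0)}{1-(1-p)f'(w_0)}\ge\frac{pf_0}{p+\sigma^2q}\ge c\sqrt p .$$

Finally, $|1-G(z)|\le\sum_{s\ge1}P_{\rm sub}(s)|1-z^s|\le2q$.

(ii) By (1), (5) and (i), the point $w=G(z)$ satisfies $u^2=2\sigma^{-2}p(1-z)(1+O(\sqrt p))$. The condition $\operatorname{Re}u\ge0$ selects the principal root. Cauchy's formula gives the statement about $P_{\rm sub}(1)$.

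(iii) The case $s=0$ follows from (i). Let $s\ge1$, $p\le\frac12$ and $s\le lp\le s+\sqrt s$. By Stirling's formula,

$$\binom ls p^s(1-p)^{l-s}\ge \frac c{\sqrt s}\,e^{-l\,\mathrm{KL}(s/l\,\|\,p)},$$

where KL is the relative entropy of two Bernoulli distributions. It satisfies

$$l\,\mathrm{KL}(s/l\,\|\,p)\le\frac{(lp-s)^2}{lp(1-p)}\le2 .$$

For small $p$, at least $c\sqrt s/p$ of these $l$ are congruent to $1$ modulo $a$. Each of them has $P(l)\ge c(s/p)^{-3/2}$. Summing their contributions proves the claim. ∎

### 5.2 Stability of the sampling probability

**Lemma 2.** *For any two models in $(0,1]\times\mathcal F$ with $\varepsilon=d(P_{\rm sub},\tilde P_{\rm sub})\le1$,*

$$\frac{|\tilde p-p|}{\tilde p+p}\le C\varepsilon^{c\sqrt p}.$$

*Proof.* Consider

$$\Phi(w)=\tilde p\,(f(w)-w)\tilde f(w)-p\,(\tilde f(w)-w)f(w).$$

Then $|\Phi|\le2(p+\tilde p)$ on $\mathbb D$, and $\Phi(0)=(\tilde p-p)f_0\tilde f_0$.

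Let $|z|\le\frac12$, and put $w=G(z)$, $\tilde w=\tilde G(z)$ and $y=1-\tilde p+\tilde pz$. Then $|w-\tilde w|\le\varepsilon$. Using $f(w)-w=p(1-z)f(w)$ and $\tilde w=y\tilde f(\tilde w)$, we find

$$\Phi(w)=pf(w)\big[(w-\tilde w)-y\,(\tilde f(w)-\tilde f(\tilde w))\big].$$

Hence $|\Phi(w)|\le2p\varepsilon$. By Koebe's theorem and Lemma 1(i), this bound holds on a disc of radius $c\sqrt p$ about $w_0=1-q$.

The automorphism $B(v)=(w_0-v)/(1-w_0v)$ of $\mathbb D$ satisfies $|B(v)-w_0|\le4q|v|$ for $|v|\le\frac12$. It therefore maps $|v|\le r$ into that disc, for some $r\in(0,\frac12]$ that depends only on $\mathcal F$. Also $B(w_0)=0$. The three circles theorem, applied to $\Phi\circ B/(2p+2\tilde p)$, gives

$$|\Phi(0)|\le2(p+\tilde p)\,\varepsilon^{\theta},\qquad\theta=\min\Big\{1,\frac{\log w_0}{\log r}\Big\}.$$

Since $\log(1/w_0)\ge q\ge c\sqrt p$, we have $\theta\ge c\sqrt p$. ∎

*Proof of Theorem 2(a).* The pairs in (3) have $\varepsilon\le16/\sqrt n$ and $p\ge1/L$. If $n\ge256\,e^{C_1\sqrt L}$, Lemma 2 gives $|\tilde p-p|/(\tilde p+p)\le Ce^{-cC_1/2}$. For large $C_1$, this forces $\tilde p/p\le D$. ∎

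### 5.3 Distance between two subsampled distributions

**Lemma 3.** *Fix $f,\tilde f\in\mathcal F$. Put $\rho=\tilde\sigma^2/\sigma^2$, $h=\tilde\psi-\rho\psi$ and $\tilde p=\rho p$. For small $p$,*

$$\chi^2\le Cp^{3/2}H^2,\qquad H=\sup\Big(\frac{|h(w)|}{|u|^3}+\frac{|h'(w)|}{|u|^2}\Big),$$

*where the supremum is over $0<|u|\le C\sqrt p$ with $|\arg u|\le\pi/3$.*

*Proof.* Let $z\in\mathbb D$, $w=G(z)$ and $\tilde w=\tilde G(z)$. By Lemma 1(ii), $u$ lies in the stated sector. Since $\tilde p/\tilde\sigma^2=p/\sigma^2$, we also have $1-\tilde w=u(1+O(\sqrt p))$. By (5), $\tilde\psi'=-\tilde\sigma^2u(1+O(\sqrt p))$ along the segment from $w$ to $\tilde w$.

Eq. (1) gives $\tilde\psi(\tilde w)=\rho\psi(w)$, that is,

$$h(w)=\tilde\psi(w)-\tilde\psi(\tilde w).\tag{6}$$

Therefore $|w-\tilde w|\le C|h(w)|/|u|$. Differentiating (1) for both models gives

$$G'(z)-\tilde G'(z)=\tilde p\;\frac{\tilde\psi'(w)-\tilde\psi'(\tilde w)-h'(w)}{\rho\,\psi'(w)\,\tilde\psi'(\tilde w)} .$$

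The denominator has modulus at least $c|u|^2$, and $\tilde\psi''$ is bounded. Hence

$$\sup_{\mathbb D}|G'-\tilde G'|\le CpH.\tag{7}$$

Let $\Delta_s=P_{\rm sub}(s)-\tilde P_{\rm sub}(s)$. By Parseval's identity, $\sum_{s\ge1}s^2\Delta_s^2\le C(pH)^2$. Since $G(1)=\tilde G(1)$, Eq. (7) also gives $|\Delta_0|\le CpH$. With Lemma 1(iii),

$$\chi^2\le Cp^{-1/2}\sum_{s\ge0}(1+s)^{3/2}\Delta_s^2\le Cp^{3/2}H^2.\tag{8}$$

∎

### 5.4 Proof of Theorem 1

Let $n=\lceil L^\kappa\rceil$.

*Lower bound.* Let $m=1$, so that $\kappa<\frac12$. Fix $f$ and any $D>1$. For both $p=1/L$ and $p=D/L$ we have $nq\to0$. So under both models the data are all zero with probability tending to one. As in Sec. 4.2, it follows that $R\to\infty$.

Now let $m\ge2$, and fix $f,\tilde f\in\mathcal F$ with $c_k(\tilde f)=\rho c_k(f)$ for $2\le k\le m$. Then $\rho=\tilde\sigma^2/\sigma^2$, and we may assume $\rho\ge1$. By Taylor's theorem, $h=O(|u|^{m+1})$ and $h'=O(|u|^m)$. Thus $H\le Cp^{(m-2)/2}$, and Lemma 3 gives

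$$\chi^2\le Cp^{m-1/2}.\tag{9}$$

Take $p=1/L$. Since $\kappa<m-\frac12$, we have $n\chi^2\to0$. By (4), $\liminf R\ge\rho$. Taking the supremum over such pairs gives $\liminf R\ge\rho_m$.

*Upper bound.* Let $m\ge2$. Take any sequence $L\to\infty$ and any pairs of models admitted in (3). We must show that every limit point $\rho$ of $\tilde p/p$ satisfies $\rho\le\rho_m$.

The term $s=0$ of $d$ gives $|\sqrt q-\sqrt{\tilde q}|\le8/\sqrt n$. This is $o(L^{-1/4})$, because $\kappa>\frac12$. By Lemma 1(i), $\tilde q/q\to1$, and $\tilde p/p$ is bounded. We pass to a subsequence along which $p$, $\tilde p/p$, $f$ and $\tilde f$ converge.

If $p$ has a positive limit, then $\rho=1$ by Lemma 2. Otherwise $p\to0$. From $n\ge p^{-\kappa}$ and $\kappa>m-\frac32$ we obtain

$$\varepsilon=d(P_{\rm sub},\tilde P_{\rm sub})\le Cp^{1/4+\kappa/2}=o\big(p^{(m-1)/2}\big).$$

Put $h=\tilde\psi-(\tilde p/p)\psi$. For $z\in[0,\frac12]$, identity (6) holds by the same argument as before. Moreover $|w-\tilde w|\le\varepsilon$, and $|\tilde\psi'|\le C\sqrt p$ between $w$ and $\tilde w$. Hence $h(G(z))=o(p^{m/2})$ uniformly in $z\in[0,\frac12]$.

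By Lemma 1(i), $v=(1-G(z))/\sqrt p$ ranges over an interval of length at least $c$ inside $[0,C]$. The remainder in Taylor's formula of order $m$ is $O(p^{(m+1)/2})$. So on this interval

$$\sum_{k=2}^m\Big(c_k(\tilde f)-\frac{\tilde p}{p}\,c_k(f)\Big)p^{k/2}v^k=o(p^{m/2}).$$

By Lagrange interpolation at $m+1$ equally spaced points, each coefficient of this polynomial in $v$ is $o(p^{m/2})$. Thus $c_k(\tilde f)-(\tilde p/p)c_k(f)\to0$ for $2\le k\le m$. The limiting distributions are therefore admitted in the definition of $\rho_m$ with ratio $\rho$, and $\rho\le\rho_m$. ∎

### 5.5 Divergent integral: proof of Theorem 2(b)

*Every $\rho_m$ exceeds one.* Let $f$ be the Poisson distribution, and let $F_\rho=w/(1-\rho\psi)$. Near $w=1$, the difference $F_\rho-f$ is $O(u^2)$. Its Taylor coefficients up to order $m$ tend to zero as $\rho\to1$.

Let $\tilde f$ be $f$ plus the Taylor polynomial of degree $m$ of $F_\rho-f$ at $w=1$. Since $f_0,\dots,f_m>0$, we have $\tilde f\in\mathcal F$ for $\rho$ slightly above $1$. Moreover,

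$$\tilde\psi-\rho\psi=w\,(1/F_\rho-1/\tilde f)=O(u^{m+1}).$$

Hence $\rho_m>1$.

*The limit is one.* Let $\rho=\lim\rho_m$. By compactness, there are $f,\tilde f\in\mathcal F$ with $c_k(\tilde f)=\rho c_k(f)$ for all $k$. Then

$$\Phi=\rho\,(f-w)\tilde f-(\tilde f-w)f=f\tilde f\,(\rho\psi-\tilde\psi)$$

vanishes to infinite order at $w=1$. Its power series coefficients therefore satisfy $\sum_k\Phi_kk^j=0$ for all $j\ge0$. By subadditivity of $Q$, also $\sum_k|\Phi_k|e^{Q(k)}<\infty$.

It follows that all derivatives of $F(x)=\sum_k\Phi_k\cos(x\sqrt k)$ vanish at $0$, and that

$$|F^{(j)}|\le CM_j,\qquad M_j=\sup_{r\ge1}r^je^{-Q(r^2)}.$$

The sequence $M_j$ is log-convex. For $r=e^t\ge1$, let $b\ge0$ be a subgradient of the convex function $t\mapsto Q(e^{2t})$ at $t$, and let $j=\lfloor b\rfloor$. Then

$$\log M_j\le bt-Q(r^2)\le(j+1)t-Q(r^2).$$

Hence $\log\sup_j(r^j/M_j)\ge Q(r^2)-\log r$. Since $\int_1^\infty Q(r^2)r^{-2}dr=I(Q)/2=\infty$, the Denjoy–Carleman theorem gives $F\equiv0$.

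By uniqueness of Fourier transforms, all $\Phi_k$ vanish. In particular $0=\Phi(0)=(\rho-1)f_0\tilde f_0$, so $\rho=1$. The statements about $n^*$ follow from Theorem 1, because $R(n,L)$ is nonincreasing in $n$. ∎

### 5.6 Convergent integral: proof of Theorem 2(c)

We first construct a power series with rapidly decaying coefficients that is exponentially flat at $w=1$.

**Lemma 4.** *Let $W$ be continuous and strictly increasing from $W(0)=0$ to $\infty$, with $\int_1^\infty W(x)x^{-2}dx<\infty$. There are numbers $\gamma_l=\gamma_{-l}\in[0,1]$, with $\gamma_0=1$ and $\gamma_l\le Ce^{-W(|l|)}$, such that*

$$\vartheta(w)=\sum_{l\in\mathbb Z}(-1)^l\gamma_l\,w^{l^2}$$

*satisfies $|\vartheta(w)|+|\vartheta'(w)|\le Ce^{-c/|u|}$ for small $u$ in any fixed sector $|\arg u|\le\alpha<\pi/2$. The constants depend on $W$ and $\alpha$.*

*Proof.* Define $t_j$ by $W(et_j)=j$ for $j\ge1$. Then

$$\sum_j\frac1{et_j}=\int_0^\infty\frac{\lfloor W(x)\rfloor}{x^2}\,dx<\infty .$$

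Choose $j_0$ with $\sum_{j>j_0}2/t_j\le1$. Let $Y$ be a sum of independent variables, two of them uniform on $[-1/t_j,1/t_j]$ for each $j>j_0$. Then $|Y|\le1$. Put

$$\gamma_l=\mathbb E\,e^{ilY}=\prod_{j>j_0}\Big(\frac{\sin(l/t_j)}{l/t_j}\Big)^2 .$$

Every factor with $j\le W(|l|)$ is at most $e^{-2}$, which gives the decay of $\gamma_l$.

Now write $w=e^{-\lambda}$, and average Jacobi's identity over $x=\pi+Y$. The left side becomes $\vartheta(w)$. On the right side, $x$ has distance at least $2$ from $2\pi\mathbb Z$. In the sector we have $\lambda=u(1+O(u))$, so $\operatorname{Re}(1/\lambda)\ge c/|u|$. This bounds $\vartheta$. Cauchy's estimate in a slightly wider sector bounds $\vartheta'$. ∎

It now suffices to find $f,\tilde f\in\mathcal F$ and $\rho>1$ such that $h=\tilde\psi-\rho\psi$ obeys

$$|h(w)|+|h'(w)|\le Ce^{-c/|u|}\qquad\text{for small $u$ with }|\arg u|\le\pi/3.\tag{10}$$

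Indeed, (10) forces $\rho=\tilde\sigma^2/\sigma^2$, and Lemma 3 then gives $\chi^2\le Ce^{-c/\sqrt p}$. With $p=1/L$, Eq. (4) yields $R(n,L)\ge\rho$ for all $n\le e^{c\sqrt L}$ and large $L$, after decreasing $c$.

*A pair in the given class.* Let $b_k=(1+k)^{-4}e^{-Q(k)}$, and for a power series $g$ let $\|g\|=\sup_k|g_k|/b_k$. Subadditivity of $Q$ gives $\sum_ib_ib_{k-i}\le Cb_k$. Hence $\|g\tilde g\|\le C\|g\|\|\tilde g\|$.

For small $t>0$, put

$$f(w)=e^{w-1}+t\sum_{k\ge2}b_k\big(w^k-1-k(w-1)\big).$$

This is a critical distribution that satisfies both inequalities defining $\mathcal F$ strictly. Moreover, $\|f\|<\infty$, and $f_k\ge cb_k$ for all $k$.

Apply Lemma 4 with $W(x)=Q(x^2)+4\log(1+x^2)$. This is allowed because $I(Q)<\infty$. Then $\vartheta(0)=1$, and both $\vartheta$ and $\vartheta_1=(\vartheta-1)/w$ have finite norm. For small $\tau>0$, define

$$\tilde f=\frac{(1-\tau)f}{1+\tau f\vartheta_1}.$$

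Expanding the denominator as a geometric series shows that $\|\tilde f-f\|=O(\tau)$. For small $\tau$, therefore, $\tilde f$ has positive coefficients and satisfies both inequalities defining $\mathcal F$. Substitution gives

$$\tilde\psi=\frac{\psi-\tau\vartheta}{1-\tau}.$$

The right side vanishes to second order at $w=1$. So $\tilde f(1)=\tilde f'(1)=1$, and $\tilde f\in\mathcal F$. With $\rho=1/(1-\tau)>1$ we have $h=-\rho\tau\vartheta$, and (10) holds.

*A pair with large ratio.* Fix an integer $K\ge1$, and apply Lemma 4 with $W(x)=(K+1)Q(x^2)$. Define $\varphi_+$ and $\varphi_-$ by $\varphi_\pm(1)=\varphi_\pm'(1)=0$ and

$$\varphi_+''(w)=\sum_{l\text{ even}}\gamma_lw^{Kl^2},\qquad\varphi_-''(w)=\sum_{l\text{ odd}}\gamma_lw^{Kl^2}.$$

Then $\varphi_\pm(0)=\sum\gamma_l/(Kl^2+2)$, summed over the even and the odd integers respectively. Thus

$$\varphi_+(0)\ge\tfrac12,\qquad0<\varphi_-(0)\le\frac{\pi^2}{4K}.$$

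Positivity of $\varphi_-(0)$ follows from $\vartheta(1)=0$.

Each $\varphi=\varphi_\pm$ has the form $\varphi(0)-a_1w+\sum_{k\ge2}a_kw^k$, with $a_k\ge0$ and $a_1=\varphi(0)+\sum_{k\ge2}a_k$. Put

$$f_\pm(w)=\frac{\varphi(0)}{a_1-\sum_{k\ge2}a_kw^{k-1}} .$$

This is the generating function of $V_1+\dots+V_J$, where $J\ge0$ is geometric and the $V_i$ are independent with $\Pr(V=k-1)\propto a_k$. It satisfies $\psi_\pm=\varphi_\pm/\varphi_\pm(0)$, so it is critical.

The choice of $W$ ensures that $\mathbb Ee^{Q(V)}<\infty$. Separating the summands that exceed a level $k_0$ and using subadditivity gives

$$\mathbb Ee^{Q(V_1+\dots+V_J)}\le\mathbb E\big[e^{Q(k_0J)}(1+\eta)^J\big],\qquad\eta=\mathbb E\big[e^{Q(V)};V>k_0\big].$$

Since $I(Q)<\infty$ implies $Q(x)=o(x)$, the right side is finite for large $k_0$. Hence $f_\pm\in\mathcal F$ for all sufficiently large $A$.

Take $f=f_+$, $\tilde f=f_-$ and $\rho=\varphi_+(0)/\varphi_-(0)\ge2K/\pi^2$. Then $h(1)=h'(1)=0$ and $h''(w)=-\vartheta(w^K)/\varphi_-(0)$. Because $1-w^K=Ku(1+O(u))$, Lemma 4 bounds $h''$ along the segment from $1$ to $w$. Integration gives (10). As $K$ is arbitrary, $\rho$ can be made as large as desired. ∎
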